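\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\xv}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\veps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ee}{\mathrm{e}}

\title{The optimal error controlled estimator of the support
of a high dimensional precision matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering the support of a $p\times p$ precision matrix at a
prescribed false positive rate is a classification problem. We
determine its best possible true positive rate for Gaussian samples of
size $n\le(2-\epsilon)\log p/\log K$, where $K$ is the largest
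variance inflation factor. For every edge and every false positive
rate, no estimator that ignores the labels and units of the variables
improves on thresholding the sample correlations, up to a finite
sample error that is polynomially small in $p$. No bound on the
degrees of the graph is needed, and both $n$ and the condition number
may be a small power of $p$. The constant $2$ is sharp. Just above
it, there are models in which edges with zero marginal correlation
are recovered at a vanishing false positive rate.
\end{abstract}

\section{Introduction}

A study of a few thousand genes poses millions of questions about
conditional independence and often supplies a few dozen observations
with which to answer them. Exact recovery of the network is then out
of reach. Kashlak (2019) proposed to regard the sample size $n$ as
fixed, the dimension $p$ as far larger, and the false positive rate
$\alpha$ as the quantity under our control. The goal is to find as
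many true edges as that rate allows. His estimator thresholds a
debiased graphical lasso and uses subsampling to reach small $\alpha$.
This leaves open how many true edges can be found, and by which
estimator.

We answer both questions in that regime, and we locate where the
answer stops being valid. An edge is defined by conditioning on the
other $p-2$ variables, so one expects those variables to help in
detecting it. We show that they do not help as long as
$K^{n/2}\le p^{1-\veps}$, where $K$ is the largest variance inflation
factor. The optimal receiver operating characteristic curve of each
edge is then the power curve of the classical test of zero marginal
correlation. This remains so for an estimator that knows the precision
matrix and lacks only the labels and signs of the variables. The
conclusion can fail completely once $K^{n/2}\ge p^{1+\veps}$.

Many estimators are available, among them the graphical lasso
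(Friedman et al., 2008), CLIME (Cai et al., 2011) and the debiased
estimator of Jankov\'a and van de Geer (2015). False discoveries are
controlled asymptotically by Liu (2013), and for $n\ge2p$ by Li and
Maathuis (2021). Information theoretic results give sample sizes for
exact or approximate recovery in the worst case (Wang et al., 2010;
Scarlett and Cevher, 2016; Misra et al., 2020), but do not say what is
best below those sizes. The estimator that turns out to be optimal is
not new. Hero and Rajaratnam (2011) describe its false discoveries for
fixed $n$, and Luo et al.\ (2014) prove sure screening and false
positive control for it. Fattahi and Sojoudi (2019) give conditions
under which it has the same support as the graphical lasso. To our
knowledge, no earlier result compares it with all competitors.

The proof shows that two columns of the data are nearly independent of
the unlabelled collection of the others. For independent observations,
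statements of this kind underlie compound decision theory (Hannan and
Robbins, 1955; Greenshtein and Ritov, 2009) and privacy amplification
by shuffling (Feldman et al., 2021). The closest is Theorem~1.6 of Han
and Niles-Weed (2024), which bounds the effect of changing one
component of a permutation mixture. Its constant is exponential in a
$\chi^2$ capacity, which here would itself be exponential in $n$.

Our argument has two steps. The first hides one variable among many
weakly related ones, up to the point at which its mutual information
with the rest reaches $\log p$. This threshold is familiar from
database alignment (Dai et al., 2023; see Wang and Hu, 2026, for
several databases). We reach it by a switching argument in the style
of McKay and Wormald (1990), run along long alternating paths like
those used for planted matchings by Ding et al.\ (2023). The second
step handles all the variables together under general dependence. It
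uses the paving theorem of Marcus et al.\ (2015) and a covariance bound
for high temperature spin systems.

\section{Methodology}

\subsection{Notation}

The data matrix has $n\ge2$ independent $N(0,\Sigma)$ rows and $p\ge4$
columns $X_1,\ldots,X_p\in\real^n$. As our estimators ignore units, we
take $\Sigma$ to have unit diagonal. Write $\Omega=\Sigma^{-1}$, let
$M\ge2$ be such that the eigenvalues of $\Sigma$ lie in $[1/M,M]$, and
let
\[
  K=\max_v\Omega_{vv}\in[1,M].
\]
Thus $1/K$ is the smallest variance of a variable given all the others.

A pair $\{u,v\}$ is an edge if $\Omega_{uv}\ne0$. Our only sparsity
assumption, in force throughout, is that at least half of the pairs
are non-edges. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$
for the operator norm, and $\Sigma_{AB}$ and $\Sigma_A=\Sigma_{AA}$
for submatrices. For probability measures,
$\|\mu-\nu\|_\TV=\sup_{|F|\le1}|\int F\,d(\mu-\nu)|$.

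\subsection{Invariant Estimators}

An estimator is a possibly randomized map from the data to a set
$\hat E$ of pairs. Its false positive rate is the average of
$\pr(A\in\hat E)$ over the non-edges $A$. We call it \emph{invariant}
if, in distribution, it commutes with permutations of the columns and
is unchanged when columns are multiplied by non-zero constants.

The thresholded graphical lasso, CLIME and their debiased versions are
invariant when applied to standardized data. So is any rule, including
one designed with knowledge of $\Omega$, that receives the columns
normalized, in random order and with random signs.

\subsection{Correlation Thresholding}

Let $\hat\rho_{uv}=\langle X_u,X_v\rangle/(|X_u||X_v|)$, and let
$P_\rho$ be the law of two columns with correlation $\rho$. Choose
$t_\alpha$ so that $P_0(|\hat\rho|>t_\alpha)=\alpha$, and set
\[
  \hat E_\alpha=\{\{u,v\}:|\hat\rho_{uv}|>t_\alpha\},\qquad
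  \beta_n(\rho,\alpha)=P_\rho(|\hat\rho|>t_\alpha).
\]
The estimator $\hat E_\alpha$ is invariant, and it selects $\{i,j\}$
with probability exactly $\beta_n(\Sigma_{ij},\alpha)$.

\subsection{Theoretical Guarantees}

The main result is a Neyman--Pearson lemma for support recovery.
Proofs are in Section~\ref{sec:proofs}.

\begin{theorem}[Optimal True Positives]
\label{thm:main}
There is an absolute constant $C$ with the following property. Let
$0<\veps<1$, suppose that
\begin{equation}\label{eq:cond}
  K^{n/2}\le p^{1-\veps},
\end{equation}
and put $\eta=(nM\log p)^C\,p^{-\veps^2/C}$. Then the following hold
for every $\alpha\in(0,1]$ and every pair $e=\{i,j\}$.
\begin{itemize}
\item[(a)] Every invariant estimator with false positive rate at most
$\alpha$ satisfies
\[
  \pr(e\in\hat E)\le\beta_n(\Sigma_{ij},\alpha)+\eta .
\]
\item[(b)] If $\alpha\ge p^{\veps/4-1}$, the false positive rate of
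$\hat E_\alpha$ is at most $(1+\eta)\alpha$.
\item[(c)] If $\alpha\le p^{\veps/4-1}$, then
$\beta_n(\Sigma_{ij},\alpha)\le\eta$.
\end{itemize}
\end{theorem}

Hence one estimator is optimal for all edges of all these models at
once, at every rate at which anything can be found. For fixed $\veps$,
the error $\eta$ is polynomially small when $nM$ is at most a small
power of $p$. This covers fixed $n$ with growing $p$. It also covers
sample sizes much larger than $\log p$ when $K$ is close to $1$. The
exponent in \eqref{eq:cond} cannot be improved.

\begin{theorem}[Sharp Threshold]
\label{thm:sharp}
Fix $K>1$ and $\veps>0$, and let $p\to\infty$ through multiples of $3$
with $K^{n/2}\ge p^{1+\veps}$. There is a $\Sigma$ made of copies of
one fixed $3\times3$ block, with largest variance inflation factor
$K$, in which a third of the edges have $\Sigma_{ij}=0$. An invariant
estimator selects each of these edges with probability tending to one,
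at a false positive rate $O(p^{-c})$ for some $c>0$.
\end{theorem}

Since $\beta_n(0,\alpha)=\alpha$, that estimator exceeds the curve in
Theorem~\ref{thm:main}(a) by an amount tending to one. The threshold
is sharp for the class of models with a given $K$. In a particular
model, correlation thresholding may stay optimal for longer, and we do
not determine the optimal curve beyond the threshold.

\begin{remark}
Theorem~\ref{thm:dec} below gives more than a bound on power. Under
\eqref{eq:cond}, an invariant estimator selects any two pairs with the
same $|\Sigma_{ij}|$ with the same probability, up to $\eta$. This
holds even if one pair is an edge and the other is not. No bias
correction can separate them.
\end{remark}

\begin{remark}
Multiplying the rows by independent random positive constants commutes
with permuting and rescaling the columns, so it can be regarded as
part of the estimator. Part (a) therefore also holds for Gaussian
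scale mixtures, such as multivariate Laplace and $t$ data.
\end{remark}

\subsection{Subsampling}

Splitting the sample, applying an invariant estimator to each piece
and taking a vote produces another invariant estimator. By parts (a)
and (c), under \eqref{eq:cond} it can reach false positive rates of
$1/p$ or less only with a true positive rate of at most $2\eta$. At a
fixed rate, any substantial departure from $\hat E_\alpha$ loses power.

\begin{corollary}
\label{cor:unique}
Fix $n$, $M$, $\alpha\in(0,1)$ and $\rho\ne0$, and let $p\to\infty$.
Suppose that invariant estimators with false positive rate at most
$\alpha$ select an edge of correlation $\rho$ with probability tending
to $\beta_n(\rho,\alpha)$. Then the expected proportion of non-edges
on which they disagree with $\hat E_\alpha$ tends to zero.
\end{corollary}

\section{Applications}

Kashlak (2019) simulates a tridiagonal precision matrix and a block
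diagonal one with $8\times8$ blocks. Both have unit diagonal and
non-zero off-diagonal entries $1/3$, yet recovery is much poorer for
the blocks. Theorem~\ref{thm:main} shows that, as $p$ grows, this gap
is a property of the models.

Away from its ends, the tridiagonal model has variance inflation
factor $3/\surd5$ and edge correlations of magnitude
$(3-\surd5)/2\approx0.38$. For the blocks these numbers are $27/20$
and $1/9$. With $n=50$ and $\alpha=0.01$, Fisher's normal
approximation puts the optimal true positive rates at about $0.6$ and
$0.04$. These are limits as $p\to\infty$. The values of $K^{n/2}$ are
about $1550$ and $1810$, so the simulated dimensions, $496$ to $2080$,
lie around the threshold, where our error bound is not informative.

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the
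LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems.
\emph{J. Funct. Anal.} 22.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$
minimization approach to sparse precision matrix estimation.
\emph{J. Am. Statist. Assoc.} 106.

Dai, O. E., Cullina, D. and Kiyavash, N. (2023). Gaussian database
alignment and Gaussian planted matching. arXiv:2307.02459.

Ding, J., Wu, Y., Xu, J. and Yang, D. (2023). The planted matching
problem: sharp threshold and infinite-order phase transition.
\emph{Probab. Theory Relat. Fields} 187.

Fattahi, S. and Sojoudi, S. (2019). Graphical lasso and thresholding:
equivalence and closed-form solutions. \emph{J. Mach. Learn. Res.} 20.

Feldman, V., McMillan, A. and Talwar, K. (2021). Hiding among the
clones. \emph{Proc. FOCS}.

Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse
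covariance estimation with the graphical lasso. \emph{Biostatistics} 9.

Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple
decisions for the compound decision problem.
\emph{IMS Lecture Notes Monogr. Ser.} 57.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of
permutation mixtures. arXiv:2408.09341.

Hannan, J. F. and Robbins, H. (1955). Asymptotic solutions of the
compound decision problem for two completely specified distributions.
\emph{Ann. Math. Statist.} 26.

Hero, A. and Rajaratnam, B. (2011). Large-scale correlation screening.
\emph{J. Am. Statist. Assoc.} 106.

Jankov\'a, J. and van de Geer, S. (2015). Confidence intervals for
high-dimensional inverse covariance estimation.
\emph{Electron. J. Statist.} 9.

Kashlak, A. B. (2019). Non-asymptotic error controlled sparse high
dimensional precision matrix estimation. arXiv:1903.10988.

Li, J. and Maathuis, M. H. (2021). GGM knockoff filter: false discovery
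rate control for Gaussian graphical models.
\emph{J. R. Statist. Soc.} B 83.

Liu, W. (2013). Gaussian graphical model estimation with false
discovery rate control. \emph{Ann. Statist.} 41.

Luo, S., Song, R. and Witten, D. (2014). Sure screening for Gaussian
graphical models. arXiv:1407.7819.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing
families II: mixed characteristic polynomials and the Kadison--Singer
problem. \emph{Ann. Math.} 182.

McKay, B. D. and Wormald, N. C. (1990). Uniform generation of random
regular graphs of moderate degree. \emph{J. Algorithms} 11.

Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic
optimal learning of Gaussian graphical models. \emph{Proc. COLT}.

Scarlett, J. and Cevher, V. (2016). On the difficulty of selecting
Ising models with approximate recovery. arXiv:1602.03647.

Wang, R. and Hu, J. (2026). Shared information governs multi-view
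planted matching. arXiv:2611.32892.

Wang, W., Wainwright, M. J. and Ramchandran, K. (2010).
Information-theoretic bounds on model selection for Gaussian Markov
random fields. \emph{Proc. ISIT}.
\par}

\section{Proofs}
\label{sec:proofs}

Except in the proof of Theorem~\ref{thm:sharp}, we assume
\eqref{eq:cond}. Put $\ell=nM\log p>5$. A quantity is
\emph{negligible} if its magnitude is at most $\ell^Cp^{-\veps^2/C}$
for some absolute constant $C$. This property survives square roots
and multiplication by $\ell^{O(1)}$. The claims are vacuous, for $C$
large, unless $\ell^{C_1}\le p^{\veps^2}$ for a large absolute
constant $C_1$, so we assume this. Set
\[
  \theta=\ell^{-10},\quad \Lambda=2n+6\log p,\quad
  B=p^{1-\veps/2},\quad \sigma^{-2}=K(1+2/n),\quad \tau^2=1-\sigma^2 .
\]
Then $\Lambda\le3\ell$, $\sigma^{-2}\le2M$ and $\tau^2\ge1/n$. Since
$\sum_v\Sigma_{uv}^2\le M$, a row of $\Sigma$ has at most $M/t^2$
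entries of magnitude above $t$.

Let $\phi$ be the standard normal law on $\real^n$. Call a vector $x$
\emph{short} if $|x|^2\le\Lambda$. By the usual $\chi^2$ tail bound,
this fails with $\phi$-probability at most $p^{-2}$. The density $k_t$
of $P_t$ with respect to $\phi\otimes\phi$ is given by
\[
  \log k_t(x,y)=-\frac n2\log(1-t^2)
  +\frac{2t\langle x,y\rangle-t^2(|x|^2+|y|^2)}{2(1-t^2)} .
\]
It is a symmetric Markov kernel with
$\int k_s(x,y)k_t(y,z)\phi(dy)=k_{st}(x,z)$, and
\begin{equation}\label{eq:flat}
  |\log k_t(x,y)|\le2|t|\Lambda
  \qquad(|t|\le1/2;\ x,y\text{ short}).
\end{equation}
We also have
\begin{equation}\label{eq:tail}
  P_t(k_t>B)\le\ee\,p^{-\veps^2/16}\qquad(|t|\le\tau).
\end{equation}
Indeed, write $y=tx+(1-t^2)^{1/2}w$. Then
$\log k_t=H+(|y|^2-|w|^2)/2$, where
$H=-(n/2)\log(1-t^2)\le(1-\veps)\log p+1$. As $y-w$ and $y+w$ are
independent, the second term is distributed as $t$ times the inner
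product of two independent standard normal vectors. Its moment
generating function at $\lambda\in[0,1]$ is
$(1-\lambda^2t^2)^{-n/2}\le\ee^{\lambda^2H}$. Chernoff's bound with
$\lambda=\veps/4$ gives \eqref{eq:tail}.

The first lemma says that one column of a large unlabelled collection
can be exchanged for pure noise, even when the conditional mean of
every column is known.

\begin{lemma}
\label{lem:switch}
Let $N\ge p^{1-\veps/4}$. Let $Z_0,\ldots,Z_N$ be the columns of a
matrix $Z$ with $n$ iid centred Gaussian rows, having unit variances
and correlations of magnitude at most $np^{-\veps/16}$. Let
$G,W_0,\ldots,W_N$ be iid from $\phi$ and independent of $Z$, and put
$X_u=\tau Z_u+\sigma W_u$. Suppose that $h:\real^n\to[0,2]$ has
$\int h\,d\phi=1$, and that $F(z;x_0,\ldots,x_N)\in[-1,1]$ is symmetric
in $x_0,\ldots,x_N$. Then
\[
  \xv\{h(W_0)F(Z;X_0,X_1,\ldots,X_N)\}-\xv F(Z;G,X_1,\ldots,X_N)
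\]
is negligible.
\end{lemma}

\begin{proof}
Write $k=k_\tau$. Let $\xv_1$ refer to the model as stated, and
$\xv_0$ to the model with $X_0=G$. Given $Z$, the columns have
densities $\prod_{u\ge0}k(Z_u,x_u)$ and $\prod_{u\ge1}k(Z_u,x_u)$,
respectively, with respect to $\phi^{\otimes(N+1)}$.

\emph{Switching.} Put $q=\lceil\log p\rceil$,
$L_0=\lceil\sigma^{-2}\log p\rceil+1$ and $L=qL_0\le\ell^{O(1)}$. Call
a sequence of vectors good if all its terms are short and $k\le B$ on
consecutive terms. A path $\gamma$ is a list $u_1,\ldots,u_L$ of
distinct elements of $\{1,\ldots,N\}$. With $u_0=u_{L+1}=0$, define
\begin{align*}
  a_\gamma&=\mathbf 1\{(Z_{u_0},X_{u_0},\ldots,Z_{u_L},X_{u_L})
    \text{ good}\}\prod_{i=1}^Lk(X_{u_{i-1}},Z_{u_i}),\\
  b_\gamma&=\mathbf 1\{(Z_{u_0},X_{u_1},\ldots,Z_{u_L},X_{u_{L+1}})
    \text{ good}\}\,h\Big(\frac{X_{u_1}-\tau Z_0}{\sigma}\Big)
    \prod_{i=0}^Lk(Z_{u_i},X_{u_{i+1}}).
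\end{align*}
Rename the integration variable $x_{u_i}$ as $x_{u_{i+1}}$ for
$0\le i\le L$. This leaves $F$ unchanged and gives
$\xv_1\{h(W_0)Fa_\gamma\}=\xv_0(Fb_\gamma)$. Let $\bar a$ and $\bar b$
be the averages over all paths. The difference in the lemma is then at
most $2\xv_1|\bar a-1|+\xv_0|\bar b-1|$ in magnitude. It suffices to
show that, up to negligible errors, both averages have mean at least
$1$ and second moment at most $1$.

Each term in these moments involves $m\le2L+1$ of the $Z_u$ and
vanishes unless they are short. Their row covariance is within
$mnp^{-\veps/16}$ of $I$ in operator norm. On short vectors, their log
density relative to $\phi^{\otimes m}$ is therefore at most
$m^2np^{-\veps/16}(n+\Lambda)$ in magnitude, which is negligible. All
terms are non-negative, so we may compute as if the $Z_u$ were
independent.

\emph{Means.} Without its indicator, $a_\gamma$ is a probability
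density under which the displayed sequence is a stationary Markov
chain with kernel $k$. By \eqref{eq:tail} and a union bound, that
chain is good except with negligible probability. The same holds for
$b_\gamma$, where the chain is reweighted by the factor $h\le2$ of mean
one. Both means are thus at most $1$ and negligibly far from it.

\emph{Second moments.} Let $\gamma'$ share $j$ elements with $\gamma$,
and condition on $(Z_u,X_u)$ for $u\in\gamma\cup\{0\}$. The shared
elements cut the closed walk $0,u_1',\ldots,u_L',0$ into $j+1$ arcs.
The interior vertices of these arcs carry fresh independent variables,
so we can bound the factors of $b_{\gamma'}$ one arc at a time.

Any arc contributes at most $2B$. To see this, bound its last factor
using goodness, and integrate the others to one, starting from the end.

An arc with $t\ge L_0$ steps contributes at most $\ee^{2\Lambda/p}$.
Let $v$ be its first interior vertex and $v'$ its endpoint. Keep only
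the constraint that $X_v$ and $X_{v'}$ are short. Integrating out
everything between them leaves $k_{\tau^{2(t-1)}}(X_v,X_{v'})$, and
$\tau^{2(t-1)}\le1/p$. Now apply \eqref{eq:flat} and integrate the
first factor to one.

If $j<q$, some arc has at least $L_0$ steps. Hence
\[
  \xv_0(b_\gamma b_{\gamma'})\le
  \begin{cases}\ee^{2\Lambda/p}(2B)^j,&j<q,\\
  (2B)^{j+1},&j\ge q.\end{cases}
\]
The proportion of pairs of paths sharing $j$ elements is at most
$(L^2/N)^j$. The number $\zeta=2BL^2/N\le2L^2p^{-\veps/4}$ is
negligible and at most $\ee^{-2}$. Summing over $j$,
\[
  \xv_0\bar b^2\le\frac{\ee^{2\Lambda/p}+2B\zeta^q}{1-\zeta}
  \le\frac{\ee^{2\Lambda/p}+2/p}{1-\zeta}.
\]
For $a_{\gamma'}$ the walk is open. The $j$ arcs ending at shared
elements contribute at most $B$ each, and the remainder at most $1$.
Thus $\xv_1\bar a^2\le1/(1-\zeta)$.
\end{proof}

To find collections of this kind inside an arbitrary model, we use the
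paving theorem (Marcus et al., 2015, Theorem~6.1). For a symmetric
matrix $T$ with zero diagonal and $0<t<1$, it partitions the indices
into $O(t^{-4})$ sets $U$ with $\|T_U\|\le t\|T\|$. We call this
paving at level $t$. Call a pair $\{u,v\}$ \emph{remote} if
$\min(|\Sigma_{wu}|,|\Sigma_{wv}|)\le\theta$ for every $w$. Taking
$w=u$ shows that $|\Sigma_{uv}|\le\theta$ for such a pair.

\begin{lemma}
\label{lem:pave}
For any pair $A$, the complement $A^c$ can be partitioned into
$\ell^{O(1)}$ classes $U$. Each class lies in a set
$\bar U\subseteq A^c$ with at least $p\ell^{-O(1)}$ elements and
\[
  \|\Sigma_{\bar U}-I\|\le7M\theta,\qquad
  \|\Omega_{\bar U}\|\le K+7M\theta .
\]
If $A$ is remote, we can also arrange that each $\bar U$ has
$|\Sigma_{\bar Uv}|\le7M\theta$ for some $v\in A$.
\end{lemma}

\begin{proof}
The off-diagonal parts of $\Sigma$ and $\Omega$ have norm at most $M$.
Pave both at level $\theta$ and take the common refinement. Split
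further so that no class has more than $\theta^2p$ elements.

If $A=\{u,v\}$ is remote, separate the indices $w$ with
$|\Sigma_{wv}|\le\theta$ from the others, which have
$|\Sigma_{wu}|\le\theta$. Split a class of the first kind greedily into
at most $M\theta^{-2}+1$ pieces $U$ with $|\Sigma_{Uv}|^2\le2\theta^2$.
Treat the second kind in the same way with $u$.

For a class $U$, put
$T=\Sigma_{\cdot,U\cup A}\Sigma_{U\cup A,\cdot}
+\Omega_{\cdot U}\Omega_{U\cdot}$. This matrix is positive
semidefinite, with norm at most $2M^2$ and trace at most
$6M^2\theta^2p$. So at least $p/2$ indices $w\notin U\cup A$ have
$T_{ww}\le24M^2\theta^2$. On these indices, pave the off-diagonal parts
of $\Sigma$ and $\Omega$ at level $\theta$, and that of $T$ at level
$\theta^2$. The largest cell $U'$ of the common refinement has at least
$p\ell^{-O(1)}$ elements, and $\|T_{U'}\|\le26M^2\theta^2$. Therefore
$\Sigma_{U',U\cup A}$ and $\Omega_{U'U}$ have norm at most $6M\theta$.
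Take $\bar U=U\cup U'$.
\end{proof}

For a pair $A$, let $\mathcal C_A$ be the multiset of the columns
outside $A$, each recorded only up to sign. Let $\mu_A$ be its law and
$\mu_A^x$ its conditional law given $X_A=x$. Call a law $Q$ on
$(\real^n)^2$ \emph{admissible} for $A$ if it is the law of $X_A$, or if
$A$ is remote and both marginals of $Q$ are $\phi$. The second case is
what allows very small false positive rates in Theorem~\ref{thm:main}.

\begin{theorem}[Decoupling]
\label{thm:dec}
For all pairs $A,A'$ and every $Q$ admissible for $A$, both
$\|\mu_A-\mu_{A'}\|_\TV$ and $\int\|\mu_A^x-\mu_A\|_\TV\,Q(dx)$ are
negligible.
\end{theorem}

\begin{proof}
\emph{Splitting off noise.} Fix a class $U$ from Lemma~\ref{lem:pave}.
Given the columns outside $\bar U$, those in $\bar U$ have row
covariance $(\Omega_{\bar U})^{-1}$. Since
$\|\Omega_{\bar U}\|\le K(1+1/n)$,
\begin{equation}\label{eq:slack}
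  (\Omega_{\bar U})^{-1}-\sigma^2I\succeq(3nM)^{-1}I .
\end{equation}
On an enlarged probability space we may therefore write
\[
  X_w=\tau Z_w+\sigma W_w\qquad(w\in\bar U),
\]
where everything is jointly Gaussian with iid rows, and the $W_w$ are
iid from $\phi$ and independent of $(Z,X_{\bar U^c})$. The row
covariance of $Z$ is $R=I+(\Sigma_{\bar U}-I)/\tau^2$.

Fix $w\in U$. Starting from $w$, greedily choose a set
$S\subseteq\bar U$ on which the off-diagonal entries of $\Sigma$ are at
most $p^{-\veps/16}$ in magnitude. Each choice rules out at most
$Mp^{\veps/8}$ indices. So $S$ has at least $p^{1-\veps/4}+1$ elements,
even if it is required to avoid one further given index.
Lemma~\ref{lem:switch} applies to $S$, with $w$ in the role of $0$.

\emph{The first claim.} Take $h=1$ in Lemma~\ref{lem:switch}. The
columns outside $S$ are conditionally independent of those in $S$
given $Z_S$. Hence replacing $X_w$ by independent noise has a
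negligible effect on the joint law of $X_{S^c}$ and the multiset of
columns in $S$. Do this in turn for each $w\in A'\setminus A$, with
$S\cap A'=\{w\}$. It follows that $\mu_A$ is negligibly far from the
law of the unsigned multiset formed by the columns outside $A\cup A'$
and one noise column for each element of $A'\setminus A$. By symmetry,
so is $\mu_{A'}$.

\emph{One column.} Let $\mathcal D$ be the multiset of columns in
$\bar U$ up to sign, and put $m_w=\xv(W_w\mid Z,\mathcal D)$. We claim
that $\xv|m_w|^2$ is negligible for each $w\in U$. By Jensen's
inequality, we may condition instead on $Z$, the columns in
$\bar U\setminus S$ and the signed multiset of columns in $S$. For
$W_w$ this is the same as conditioning on the $\sigma$-field
$\mathcal F$ generated by $Z_S$ and that multiset.

Let $Y$ be one coordinate of $W_w$, clipped at $\pm\Lambda^{1/2}$.
Apply Lemma~\ref{lem:switch} with $h=1+Y\Lambda^{-1/2}$ and with $h=1$,
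taking $F$ to be the sign of $\xv(Y\mid\mathcal F)$. Subtracting shows
that $\xv|\xv(Y\mid\mathcal F)|$ is negligible. As
$|Y|\le\Lambda^{1/2}$, so is $\xv\{\xv(Y\mid\mathcal F)^2\}$. Clipping
changes a coordinate by at most $1/p$ in mean square, and summing over
the $n$ coordinates proves the claim.

\emph{Linear combinations.} Let
$\Gamma=\Sigma_{A^cA}(\Sigma_A)^{-1}$, so that $\|\Gamma\|\le M^2$. For
$a\in A$, put
\[
  \Phi_{U,a}(z)=\xv\Big(\Big|\sum_{w\in U}\Gamma_{wa}m_w\Big|^2
  \,\Big|\,Z=z\Big)\le nM^4 .
\]
We show that $\xv\Phi_{U,a}(Z)$ is negligible. Write
$Z_w=s_wZ_w^\circ$, where $s_w$ is the sign of the first coordinate.
Negating both $Z_w$ and $W_w$ leaves $\mathcal D$ unchanged, which has
two consequences. First, $m_w=s_wm_w^\circ$ with $m_w^\circ$ a function
of $(Z^\circ,\mathcal D)$. Secondly, $s$ is independent of
$\mathcal D$ given $Z^\circ$. Its conditional law is proportional to
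$\exp(s^\T Js/2)$, where
\[
  J_{ww'}=(I-R^{-1})_{ww'}\langle Z_w^\circ,Z_{w'}^\circ\rangle
  +\tfrac14\mathbf 1(w=w').
\]
Entrywise multiplication by a Gram matrix multiplies the operator norm
by at most the largest diagonal entry of that matrix. Also
$\|I-R^{-1}\|\le14nM\theta$, and $14nM\theta\Lambda<1/4$. So
$0\prec J\prec I/2$ whenever all the $Z_w$ are short.

We now use the decomposition of Bauerschmidt and Bodineau (2019). Let
$y\mid s\sim N(Js,J)$. The density of $y$ is proportional to
$\exp(-y^\T J^{-1}y/2)\prod_w\cosh y_w$, whose negative logarithm has
Hessian at least $J^{-1}-I$. By the inequality of Brascamp and Lieb
(1976), the covariance of $y$ is at most $(J^{-1}-I)^{-1}$. That
covariance equals $J+J\,\mathrm{cov}(s)J$, so
$\mathrm{cov}(s)\preceq(I-J)^{-1}\preceq2I$. The conditional mean of
$s$ is zero by symmetry. The $Z_w$ are all short with probability at
least $1-1/p$, and therefore
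\[
  \xv\Phi_{U,a}(Z)\le2\sum_{w\in U}\Gamma_{wa}^2\,\xv|m_w|^2+nM^4/p,
\]
which is negligible.

\emph{Changing the law of $X_A$.} Let $\xv_Q$ refer to drawing $X_A$
from $Q$ and everything else from its true conditional law. We claim
that $\xv_Q\Phi_{U,a}(Z)$ is negligible for admissible $Q$. Only the
remote case remains. Label $A=\{u,v\}$ so that
$|\Sigma_{\bar Uv}|\le7M\theta$. As $|\Sigma_{uv}|\le\theta$, we have
$|\Gamma_{\bar Uv}|\le16M\theta$. Write
\[
  \tau Z_w=\Gamma_{wu}X_u+\Gamma_{wv}X_v+\tilde Z_w,\qquad
  \tau Z_w'=\Gamma_{wu}X_u+\tilde Z_w,
\]
with $\tilde Z$ independent of $X_A$. Since $X_u$ has law $\phi$ in
both cases, $Z'$ has the same law under $\xv$ and $\xv_Q$.

By \eqref{eq:slack}, the row covariance of $\tilde Z$ is at least
$(3nM)^{-1}I$. Given $X_A$ with $X_v$ short, $Z$ and $Z'$ are thus
Gaussian with a common covariance and squared Mahalanobis distance at
most $3nM(16M\theta)^2\Lambda\le1$. Their likelihood ratio, in either
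direction, has second moment at most $\ee$. For
$f=\Phi_{U,a}/(nM^4)\in[0,1]$, the Cauchy--Schwarz inequality gives
\[
  \xv_Qf(Z)\le\{\ee\,\xv f(Z')\}^{1/2}+p^{-2},\qquad
  \xv f(Z')\le\{\ee\,\xv f(Z)\}^{1/2}+p^{-2}.
\]
The claim follows.

\emph{Interpolation.} Let $|F|\le1$. The function
$x\mapsto\int F\,d\mu_A^x$ is smooth, as it arises from a Gaussian
convolution. Moving $x_a$ in a direction $y$ shifts each $X_w$,
$w\notin A$, by $\Gamma_{wa}y$. The derivative is linear in the shift,
so it is a sum over classes. For the class $U$, absorb the shift into
$W$. Its contribution is
\[
  \sigma^{-1}\xv\Big\{F(\mathcal C_A)\sum_{w\in U}\Gamma_{wa}
  \langle y,W_w\rangle\,\Big|\,X_A=x\Big\}.
\]
Here $W_w$ may be replaced by $m_w$, because $\mathcal C_A$ is a
function of $\mathcal D$ and $X_{\bar U^c}$. For every $F$, the
gradient therefore has norm at most
\[
  D(x)=\sigma^{-1}\sum_{a\in A}\sum_U
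  \xv\{\Phi_{U,a}(Z)^{1/2}\mid X_A=x\}.
\]
The sum has $\ell^{O(1)}$ terms, so $\int D^2\,dQ$ is negligible for
every admissible $Q$.

Finally, let $x\sim Q$, let $x'$ be an independent copy of $X_A$, and
put $x_t=x\cos t+x'\sin t$. The law of each $x_t$ is admissible, and
$\xv|dx_t/dt|^2=2n$. Hence
\[
  \int\|\mu_A^x-\mu_A\|_\TV\,Q(dx)\le\xv\|\mu_A^x-\mu_A^{x'}\|_\TV
  \le\int_0^{\pi/2}\{2n\,\xv D(x_t)^2\}^{1/2}dt,
\]
which is negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\rho=\Sigma_{ij}$. Integrating $k_\rho$ over the lengths and signs
of its arguments shows that the two lines spanned by a draw from
$P_\rho$ have density
\[
  g_\rho(\hat\rho)=(1-\rho^2)^{n/2}\,\xv\cosh(\rho\hat\rho\,\chi\chi')
\]
relative to their law under $P_0$. Here $\chi$ and $\chi'$ are
independent $\chi_n$ variables. Let $Q_\rho$ have density
$g_\rho(\hat\rho)$ with respect to $P_0$. By rotation invariance, both
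of its marginals are $\phi$. Since $g_\rho$ is non-decreasing in
$|\hat\rho|$, the Neyman--Pearson lemma identifies
$\beta_n(\rho,\cdot)$ as the optimal power curve for testing $P_0$
against $Q_\rho$. In particular, this curve is concave.

For (a), call a non-edge $\{u,v\}$ typical if it is remote and
$|\Sigma_{uv}|\le p^{-1/4}$. At most $pM^2\theta^{-4}+Mp^{3/2}$ pairs
fail one of these conditions, which is a negligible proportion $\nu$
of the non-edges.

By invariance, there is a single function $\psi$ such that
$\pr(A\in\hat E\mid X)=\psi(X_A,\mathcal C_A)$ for all pairs $A$, and
$\psi$ depends on $X_A$ only through its two lines. For a typical
non-edge $A$, put $\psi_A(x)=\pr(A\in\hat E\mid X_A=x)$. Write
$\approx$ for equality up to a negligible error. Three applications of
Theorem~\ref{thm:dec} give
\begin{equation}\label{eq:reduce}
\begin{split}
  \pr(e\in\hat E)&\approx\iint\psi\,d\mu_e\,dP_\rho
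  =\iint\psi\,d\mu_e\,dQ_\rho\\
  &\approx\iint\psi\,d\mu_A\,dQ_\rho\approx\int\psi_A\,dQ_\rho .
\end{split}
\end{equation}
Some typical non-edge $A$ has $\pr(A\in\hat E)\le\alpha/(1-\nu)$. Set
its $\psi_A$ to zero unless both columns are short. This changes the
last integral by at most $2p^{-2}$. By \eqref{eq:flat}, the resulting
test has size at most $c\alpha$ under $P_0$, where
$c=\exp(2\Lambda p^{-1/4})/(1-\nu)\approx1$. Its power against
$Q_\rho$ is at most $\beta_n\{\rho,\min(c\alpha,1)\}$, and by concavity
this is at most $c\,\beta_n(\rho,\alpha)$. This proves (a).

For (b), the inequality $\chi\chi'\le(\chi^2+\chi'^2)/2$ gives
$g_t\le(1-|t|)^{-n}$, so $\beta_n(t,\alpha)\le(1-|t|)^{-n}\alpha$. Take
$t=p^{-\veps/16}$. The proportion of non-edges with $|\Sigma_{uv}|>t$
is at most $4M/(pt^2)\le4Mp^{-\veps/8}\alpha$. The false positive rate
is therefore at most $\{(1-t)^{-n}+4Mp^{-\veps/8}\}\alpha$, as required.

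For (c), we have $1-\rho^2\ge1/\Omega_{ii}\ge\sigma^2$, so
$|\rho|\le\tau$. By \eqref{eq:tail},
\[
  \beta_n(\rho,\alpha)\le B\alpha+P_\rho(k_\rho>B)
  \le p^{-\veps/4}+\ee\,p^{-\veps^2/16}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unique}]
Condition \eqref{eq:cond} holds with $\veps=1/2$ for large $p$. Let
$\bar\psi$ be the average of $\psi_A$ over the typical non-edges, and
let $\psi^*=\mathbf 1(|\hat\rho|>t_\alpha)$. The laws of these $X_A$
converge uniformly to $P_0$ in total variation, so
$\int\bar\psi\,dP_0\le\alpha+o(1)$. By \eqref{eq:reduce},
$\int\bar\psi g_\rho\,dP_0\to\beta_n(\rho,\alpha)$. Hence
\[
  \int|\psi^*-\bar\psi|\,|g_\rho-g_\rho(t_\alpha)|\,dP_0
  =\int(\psi^*-\bar\psi)\{g_\rho-g_\rho(t_\alpha)\}\,dP_0\le o(1).
\]
As $g_\rho$ is strictly increasing in $|\hat\rho|$, which has no atoms,
$\int|\psi^*-\bar\psi|\,dP_0\to0$. Since $\psi^*$ is an indicator, this
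integral is the expected proportion of disagreements, up to $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $b>0$ satisfy $2b^2=1-1/K$. In each block, let $X_1,X_2,G$ be
independent and standard normal, and let $X_3=b(X_1+X_2)+K^{-1/2}G$.
The variances are $1$, and $\Omega_{33}=K$,
$\Omega_{11}=\Omega_{22}=(K+1)/2$, $\Omega_{13}=\Omega_{23}=-Kb$ and
$\Omega_{12}=Kb^2$. All three pairs are edges, while $\Sigma_{12}=0$.

Put $t=K^{-(1+\veps/2)/(1+\veps)}$, so that $t>1/K$ and
$t^{n/2}\le p^{-1-\veps/2}$. Select $\{u,v\}$ if some third index $w$
satisfies
\[
  \mathrm{dist}\{X_w,\mathrm{span}(X_u,X_v)\}^2\le t|X_w|^2
  \quad\text{and}\quad
  \min(|\hat\rho_{uw}|,|\hat\rho_{vw}|)\ge b/2 .
\]
This estimator is invariant. By the law of large numbers, it selects
the first two variables of any given block with probability tending to
one.

A non-edge $\{u,v\}$ meets two blocks. For $w$ in neither block, the
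squared distance divided by $|X_w|^2$ has the
$\mathrm{Beta}\{(n-2)/2,1\}$ law. The first condition then has
probability $t^{(n-2)/2}\le Kp^{-1-\veps/2}$. Each of the four
remaining $X_w$ is independent of $X_u$ or of $X_v$. By the spherical
cap bound, it meets the second condition with probability at most
$2\ee^{-nb^2/8}$. The false positive rate is thus at most
$Kp^{-\veps/2}+8\ee^{-nb^2/8}$, which is $O(p^{-c})$ because
$n\ge2\log p/\log K$.
\end{proof}

\end{document}
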